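# The Batch Complexity of Constrained Pareto Set Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of adaptivity are needed to identify the Pareto Set of the arms whose means lie in a known polyhedron. Kone, Kaufmann and Richert (2025) gave a fully sequential algorithm for this problem and showed that a racing algorithm can waste a factor $K$, the number of arms. We prove a dichotomy over all full-dimensional polyhedra. Consider instances of complexity at most $H\ge K^2$, and allow a sample overhead $\rho$ that is at least polylogarithmic. If every constraint is monotone in the objectives, then $\Theta(\log_\rho H)$ batches are necessary and sufficient, as without constraints. For every other polyhedron the answer is $\Theta(\lceil\log_\rho K\rceil\log_\rho H)$. In the latter case, with three or more objectives, the answer is $\Theta(\lceil\log_\rho K\rceil^2)$ even when the budget is known in advance. A single linear constraint can therefore square the number of batches. The upper bounds are attained by a polynomial-time algorithm in which each arm pays for samples of the arms that could eliminate it. The dichotomy also covers the identification of the best feasible arm.

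## 1 Introduction

In constrained Pareto Set Identification (PSI), a learner samples $K$ multivariate distributions to find the arms whose means satisfy known linear constraints and are not dominated by another such arm. Kone et al. (2025) introduced the problem with clinical trials in mind, where several endpoints are monitored and a treatment must meet requirements fixed beforehand.

Their algorithm, e-cAPE, pulls two arms and looks at the outcomes before choosing again. A trial whose outcomes take months to observe cannot work this way, and has to proceed in a few stages. Without constraints, the usual remedy is *racing*: sample all surviving arms equally, discard some, and increase the sample size geometrically. This costs few extra samples and needs only logarithmically many stages.

Constraints break this remedy. A poor arm cannot be discarded because of a better arm whose feasibility is still in doubt. Kone et al. (2025, Appendix F) showed that their racing algorithm loses a factor $K$ for this reason. Their example concerns one algorithm. It leaves open whether another design could work in few stages, or whether constraints make the problem more sequential. We answer this question for every full-dimensional polyhedron.

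### 1.1 Setting

Arm $i\in[K]$, where $K\ge2$, produces independent observations in $\mathbb R^d$ with mean $\mu_i$. For upper bounds, the noise is 1-subGaussian along every unit vector. For lower bounds, it is standard Gaussian.

The first $p$ coordinates, $1\le p\le d$, are the *objectives*. **Inequalities between vectors refer to the objectives only**, and $x<y$ means strict inequality in all of them. Arm $i$ is dominated by $j\ne i$ if $\mu_i\le\mu_j$. The case $p=d$ is that of Kone et al. (2025). The case $p=1$ is top feasible arm identification (Katz-Samuels and Scott, 2019).

The learner knows a polyhedron $P\subseteq\mathbb R^d$ with non-empty interior, described by a possibly empty list of non-redundant constraints $a^\top x\le b$. An arm is feasible if its mean lies in $P$. We write $O^*$ for the set of feasible arms that no feasible arm dominates. There are two tasks.

**Constrained PSI (cPSI).** Return $O^*$.

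**Constrained PSI with explainability (e-cPSI).** Return $O^*$ and a partition $(S,I)$ of the other arms, where each arm of $S$ is dominated by a feasible arm and each arm of $I$ is infeasible. The set of valid pairs $(S,I)$ is denoted by $\mathcal M$.

A *batched* algorithm chooses a finite number of pulls for each arm, observes all the outcomes, and then either stops or starts another batch. Its choices may be randomized and may depend on earlier batches.

### 1.2 Contributions

We call $P$ **aligned** if each constraint vector $a$ is supported on the objectives and has no two entries of opposite signs. When $p=d$, boxes and the simplex $\{x\ge0,\ \sum_c x^c\le1\}$ are aligned. The ordering constraints $x^1\le x^2\le x^3$ tested by Kone et al. (2025) are not. Neither is a constraint on an endpoint that is not an objective, as when efficacy is maximized under a toxicity threshold.

Theorem 3.2 gives the number of batches needed to come within a factor $\rho$ of the complexity of e-cAPE. Write $\kappa=\lceil\log_\rho K\rceil$ and $L=\log_\rho H$, where $H$ bounds that complexity.

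| Polyhedron | Budget adapted to the instance | Budget known in advance |
|---|---|---|
| Aligned | $\Theta(L)$ | $O(\kappa)$ |
| Not aligned | $\Theta(\kappa L)$ | $O(\kappa^2)$, tight if $p\ge3$ |

The lower bounds (Section 3) hold for cPSI and apply to all algorithms. The upper bounds (Section 4) hold for e-cPSI. Their main ingredient is a sampling rule, *sponsored racing*, that samples ahead along an unknown partial order while keeping the waste under control.

**Notation.** We write $x^c$ for a coordinate, $\|x\|$ for the Euclidean norm, $a\wedge b$ for a minimum and $a_+$ for $\max(a,0)$. A scalar added to a vector is added to each coordinate.

## 2 Related Work

Auer et al. (2016) introduced a racing algorithm for PSI and the gaps used below. Kone et al. (2023) and Crepon et al. (2024) gave fully sequential algorithms. Feasibility detection and its combination with one objective were studied by Katz-Samuels and Scott (2018, 2019). In the simulation literature, Healey et al. (2013) proposed *dormancy*, which pauses a system while a better one awaits a feasibility decision. Pausing saves samples, but it may resolve arms one after another. We know of no earlier algorithm for constrained PSI with both polylogarithmic overhead and polylogarithmically many batches.

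Limited adaptivity is well understood for best arm and top-$k$ identification (Hillel et al., 2013; Agarwal et al., 2017; Karpov et al., 2020), where logarithmically many batches suffice up to logarithmic overhead. Tao et al. (2019) proved two separate, nearly logarithmic lower bounds for best arm identification. One comes from not knowing the scale of the gaps. The other comes from searching a "pyramid" of arms with different gaps. We reuse both ideas and show that constraints make the two costs multiply. Our change of measure also draws on the symmetrization argument of Simchowitz et al. (2017).

Tuynman and Degenne (2025) treat general pure exploration problems. Under regularity assumptions they obtain logarithmically many batches and a nearly matching lower bound. Their sample bound includes a term $K$ times larger than the characteristic time. This is consistent with our theorem, in which $\kappa=1$ once $\rho\ge K$.

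## 3 On the Batch Complexity of Constrained PSI

We first recall the sequential benchmark. Let $\eta_i=\operatorname{dist}(\mu_i,\partial P)$ and $\mathrm M(i,j)=\max_{c\le p}(\mu_i^c-\mu_j^c)$. Fix $(S,I)\in\mathcal M$. For $i\in S$, put

$$\Delta_i=\max_{j\in O^*}\,[-\mathrm M(i,j)],$$

and let $i^*$ be a maximizer, so that $\mu_{i^*}\ge\mu_i+\Delta_i$. For $i\in O^*$, put

$$\Delta_i=\min_{j\in O^*\setminus\{i\}}\big[\mathrm M(i,j)\wedge \mathrm M(j,i)\big]\ \wedge\ \min_{j\in S}\big[\mathrm M(j,i)_++\Delta_j\big].\tag{1}$$

Empty minima are infinite. Define

$$\Gamma_i=\begin{cases}1\wedge\eta_i\wedge\Delta_i& i\in O^*,\\ 1\wedge\Delta_i& i\in S,\\ 1\wedge\eta_i& i\in I,\end{cases}\qquad C(\nu)=\min_{(S,I)\in\mathcal M}\ \sum_{i=1}^K\Gamma_i^{-2},$$

where the sum is infinite if some $\Gamma_i\le0$. Up to a factor 2 and the truncation at 1, this is the complexity $C^*_{\mathcal M}$ of Kone et al. (2025). The truncation ensures $C(\nu)\ge K$.

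**Definition 3.1.** Let $R(K,H,\rho)$ be the least $r$ for which some algorithm has the following guarantee. On every $K$-armed instance with $C(\nu)\le H$, with probability at least $1-\delta$, it answers correctly within $r$ batches and $\rho\,C(\nu)$ samples. Define $\bar R(K,H,\rho)$ in the same way, with the fixed budget $\rho H$ in place of $\rho\,C(\nu)$.

**Theorem 3.2.** *Fix $d$, $p$ and $P$. There is a constant $\rho_0$ such that the following holds, for both cPSI and e-cPSI, whenever*

$$\delta\le\tfrac1{10},\qquad H\ge K^2,\qquad \max\{\rho_0,\log^4(H/\delta)\}\le\rho\le H.\tag{2}$$

*Let $\kappa=\lceil\log_\rho K\rceil$ and $L=\log_\rho H$.*

1. *If $P$ is aligned, then $R=\Theta(L)$ and $\bar R=O(\kappa)$.*
2. *If $P$ is not aligned, then $R=\Theta(\kappa L)$ and $\bar R=O(\kappa^2)$. If moreover $p\ge3$, then $\bar R=\Theta(\kappa^2)$.*

For example, fix $\delta$, take $H=K^2$ and let $K$ grow. With overhead $\rho=\log^5K$, the number of batches is of order $\log K/\log\log K$ for aligned polyhedra and $(\log K/\log\log K)^2$ for all others. With a large fixed number $r$ of batches, the best overhead is respectively

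$$K^{\Theta(1/r)}\qquad\text{and}\qquad K^{\Theta(1/\sqrt r)}.$$

The lower bounds are the next three propositions. They concern cPSI, assume (2), and are proved in Appendix C. By Markov's inequality, they also apply to algorithms whose samples and batches are bounded in expectation, after a change of constants.

### 3.1 Budget adapted to the instance

**Proposition 3.3.** *For every $P$, we have $R=\Omega(L)$ and $\bar R\ge1$.*

This adapts the unknown-scale bound of Tao et al. (2019). The next result is specific to constraints.

**Proposition 3.4.** *If $P$ is not aligned, then $R=\Omega(\kappa L)$.*

A facet that is not aligned contains a direction along which all objectives improve. Along it we place about $L$ pyramids of slightly infeasible arms, each worse in the objectives and more expensive than the previous one. Each pyramid hides one arm that might be feasible, and finding it takes about $\kappa$ batches. If that arm were feasible, all later pyramids would be irrelevant. The learner therefore cannot raise its budget until the search is finished, and the searches take place one after another.

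### 3.2 Budget known in advance

**Proposition 3.5.** *If $P$ is not aligned and $p\ge3$, then $\bar R=\Omega(\kappa^2)$.*

Here the Pareto order on the facet contains a tree. We put a pyramid at each node and make only one branch relevant. The learner can afford to look only a short distance ahead along the tree, and each advance costs a pyramid search.

## 4 A Batch-Optimal Algorithm for e-cPSI

### 4.1 Sponsored Racing

The algorithm takes an integer growth factor $\alpha\ge4$ and an integer starting level $s_0\ge0$. Let

$$k=\lceil\log_\alpha K\rceil,\qquad \varepsilon_\ell=\alpha^{-\ell/2},\qquad \lambda_\ell=\big\lceil 8\log\big(2\cdot5^dK(\ell+1)^2/\delta\big)\big\rceil.$$

Each arm has an integer *account* $w_i$ and a *level* $\ell_i$. To prepare a batch, the algorithm adds units to some accounts. It then sets $\ell_i=\lfloor\log_\alpha w_i\rfloor$ and pulls each arm until it has $\lambda_{\ell_i}\alpha^{\ell_i}$ samples. Levels and estimates stay fixed while a batch is being prepared. To *bring an arm to level $\ell$* is to replace $w_i$ by $\max(w_i,\alpha^\ell)$.

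**Confidence regions.** For $\ell\le\ell_i$, let $\hat\mu_{i,\ell}$ be the mean of the first $\lambda_\ell\alpha^\ell$ samples of arm $i$. The *balls* of the arm are the closed balls with centre $\hat\mu_{i,\ell}$ and radius $\varepsilon_\ell$. The *current* ball is the one with $\ell=\ell_i$. Coordinatewise, set

$$\mu_i^-=\max_{\ell\le\ell_i}(\hat\mu_{i,\ell}-\varepsilon_\ell),\qquad \mu_i^+=\min_{\ell\le\ell_i}(\hat\mu_{i,\ell}+\varepsilon_\ell).$$

**Feasibility detection.** A constraint is *verified* for an arm if it holds throughout one of the arm's balls. The arm is *certified feasible* if all constraints are verified, and *certified infeasible* if one of its balls misses $P$. Otherwise it is *undecided*.

**Stopping and recommendation rules.** Arm $i$ is *rejected* if it is certified infeasible, or if $\mu_i^+<\mu_j^-$ for some certified feasible $j$. It is *pending* if it is undecided and not rejected. An ordered pair of distinct, non-rejected arms $(i,j)$ is *open* if $\mu_i^-\le\mu_j^+$.

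The algorithm ends with no pending arm and no open pair. It returns the non-rejected arms as $\hat O$, the certified infeasible arms as $\hat I$, and the remaining arms as $\hat S$.

**Sampling rule.** In epoch $s$, each pending arm $x$ is raced to level $s$. It also receives *tickets* $(x,h)$, one for each guess $\varepsilon_h$ of the margin by which it is dominated. A ticket buys samples for arms that might dominate $x$ by that margin. An arm that blocks many others is thus funded by all of them and can advance far beyond level $s$.

> **Algorithm 1: Sponsored Racing**
>
> *Initialization (one batch).* Bring every arm to level $s_0$.
>
> *Screening.* For $s=s_0,s_0+1,\dots$, while some arm is pending:
>
> 1. Let $A_s$ be the set of pending arms, and let $s'=\max(s-k,0)$.
> 2. In one batch, bring $A_s$ to level $s$ and all arms to level $s'$.
> 3. For $\ell=s',\dots,s+k$, run one batch, prepared as follows. For each ticket $(x,h)\in A_s\times\{s',\dots,s\}$ in turn:
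>    - List the arms $v$ at level exactly $\ell$ with $\mu_v^+\ge\hat\mu_{x,h}+4\varepsilon_h$. Keep the undecided ones. If $\ell<h$, also keep the certified feasible ones.
>    - Sort the list by decreasing first coordinate of $\mu_v^+$.
>    - In this order, fill the accounts up to $\alpha^{\ell+1}$, stopping if $\alpha^s$ units have been spent.
>
> *Final race.* For $\ell=s_0+1,s_0+2,\dots$, while some pair is open, bring all arms of open pairs to level $\ell$ in one batch.

The analysis rests on one observation. Suppose a clearly dominated arm survives an epoch. Unless the instance is hard enough to pay for racing every arm, one of its tickets was then spent entirely on samples that $C(\nu)$ already counts. That spending pays for the arm's place in the next epoch.

For aligned polyhedra, a faster screening phase is available. Call a constraint *upper* if the entries of $a$ are non-negative, and *lower* if they are non-positive.

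> **Algorithm 2: the aligned case.** Replace the screening phase by the following.
>
> 1. While some arms that are not certified infeasible have an unverified upper constraint, raise them by one level in one batch.
> 2. While some arm is pending, run one batch, prepared as follows. For each pending $x$ in turn:
>    - Let $V_x$ consist of $x$ and all arms $v$, not certified infeasible, with $\mu_v^+\ge\mu_x^-$. Let $h_x$ be the lowest level in $V_x$.
>    - Fill the accounts of the arms of $V_x$ at level $h_x$ up to $\alpha^{h_x+1}$, stopping if $\alpha^{\ell_x}$ units have been spent.
>    - If all $\alpha^{\ell_x}$ units were spent, *promote* $x$ by bringing it to level $\ell_x+1$.

Each batch is computed in polynomial time, using comparisons, sorting and Euclidean projections onto $P$.

### 4.2 Sample and Batch Complexity Guarantees

Write $C=C(\nu)$. Take any finite $H\ge\max(C,K\alpha^{s_0})$, and let

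$$\Lambda=1+\log_\alpha H-s_0,\qquad \lambda=d+\log\big(K\log(2H)/\delta\big).$$

The constants in the next two theorems are absolute.

**Theorem 4.1.** *For every $P$, with probability at least $1-\delta$, Algorithm 1 solves e-cPSI using $O(k\Lambda)$ batches and $O\big(\lambda k^2(\alpha^2C+K\alpha^{s_0})\big)$ samples.*

**Theorem 4.2.** *For aligned $P$, with probability at least $1-\delta$, Algorithm 2 solves e-cPSI using $O(\Lambda)$ batches and $O\big(\lambda(\alpha^2\Lambda C+K\alpha^{s_0})\big)$ samples.*

Neither algorithm takes $H$ as an input. With $\alpha=4$ and $s_0=0$, we may take $H=C$. Algorithm 1 then uses $O(\log K\log C)$ batches and $O(\lambda C\log^2K)$ samples, with no prior knowledge of the gaps.

*Proof of the upper bounds in Theorem 3.2.* Take $\alpha=\lfloor\rho^{1/16}\rfloor$. By (2), and since $d$ is fixed, each of $\lambda,k,\Lambda$ is $O(\rho^{1/4})$. Both sample bounds are therefore $O(\rho^{7/8})(C+K\alpha^{s_0})$. Also $k=O(\kappa)$.

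For $R$, take $s_0=0$, so that $K\alpha^{s_0}\le C$ and $\Lambda=O(L)$. For $\bar R$, take $s_0=\lfloor\log_\alpha(H/K)\rfloor$, so that $K\alpha^{s_0}\le H$ and $\Lambda\le k+2$. The budgets are met once $\rho_0$ is large enough. ∎

## 5 Conclusion and remarks

The adaptivity that constrained PSI requires can be read off the constraint vectors. For aligned polyhedra, the failure of racing can be repaired with the same order of batches as in unconstrained PSI. For every other polyhedron, all algorithms pay an additional factor $\lceil\log_\rho K\rceil$.

Our benchmark is the gap-based complexity of e-cAPE, and we do not claim that it is optimal on every instance. Condition (2) makes the separation a statement about many arms and moderate confidence. It says nothing about leading constants as $\delta\to0$ with $K$ fixed. The order of $\bar R$ for non-aligned polyhedra with $p\le2$ is not settled here.

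## Appendix A. Outline and Notation

Appendix B proves Theorems 4.1 and 4.2. There, $(S,I)$ is a fixed minimizer in the definition of $C=C(\nu)<\infty$, so all gaps are positive. Appendix C proves Propositions 3.3–3.5. The two appendices are independent, and their auxiliary symbols are local.

## Appendix B. Analysis of Sponsored Racing

Let $\mathcal E$ be the event that $\|\hat\mu_{i,\ell}-\mu_i\|\le\varepsilon_\ell$ for all $i$ and all $\ell\ge0$. The unit sphere has a $1/2$-net of size at most $5^d$, so each inequality fails with probability at most

$$5^de^{-\lambda_\ell/8}\le\frac{\delta}{2K(\ell+1)^2}.$$

Hence $\mathbb P(\mathcal E)\ge1-\delta$. We work on $\mathcal E$ throughout. For $\ell\le\ell_i$,

$$\mu_i-2\varepsilon_\ell\le\mu_i^-\le\mu_i\le\mu_i^+\le\mu_i+2\varepsilon_\ell.\tag{3}$$

The current ball of an undecided arm contains its mean and meets $\partial P$. Thus

$$i\notin S\text{ and }i\text{ undecided}\quad\Longrightarrow\quad\Gamma_i\le\eta_i\le2\varepsilon_{\ell_i}.\tag{4}$$

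Certificates and rejections are permanent, and the sets of pending arms and open pairs only shrink.

Call a unit added to $w_v$ **useful** if, just before it is added, $w_v\in[\alpha^\ell,\alpha^{\ell+1})$ for some $\ell$ with $\Gamma_v\le8\varepsilon_\ell$. This implies $w_v<64\alpha\Gamma_v^{-2}$. Therefore

$$\text{a run contains at most }64\alpha C\text{ useful units.}\tag{5}$$

### B.1 Proof of the correctness

On $\mathcal E$, every certificate and every reason for rejection is true. In particular, no arm of $O^*$ is ever rejected. At stopping, the arms of $\hat O$ are certified feasible. None of them dominates another, since no pair is open.

A feasible rejected arm is strictly dominated by a feasible arm. Iterating, it is strictly dominated by an arm of $\hat O$, so it cannot dominate an arm of $\hat O$. Hence $\hat O=O^*$ and $(\hat S,\hat I)\in\mathcal M$.

### B.2 The final race

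**Lemma B.1.** *The final race takes $O(\Lambda)$ batches and spends only useful units.*

*Proof.* Just before iteration $\ell+1$, all arms of open pairs have level at least $\ell$. By (3), every open pair $(i,j)$ has $\mathrm M(i,j)\le4\varepsilon_\ell$. All non-rejected arms are certified feasible, so they lie in $O^*\cup S$. We show that each arm $i$ of an open pair has $\Gamma_i\le8\varepsilon_\ell$.

If $i\in S$, then $(i,i^*)$ is open, so both arms have level at least $\ell$. Since $i$ is not rejected, (3) gives $\Delta_i\le4\varepsilon_\ell$.

Now let $i\in O^*$ form an open pair with $j$, in either order. We apply (1).

- If $j\in O^*$, then $\Delta_i\le4\varepsilon_\ell$.
- If $j\in S$ and $\mathrm M(j,i)\le4\varepsilon_\ell$, then $\Delta_i\le4\varepsilon_\ell+\Delta_j\le8\varepsilon_\ell$.
- Otherwise $j\in S$, $j^*\ne i$ and $\mathrm M(i,j)\le4\varepsilon_\ell$. Then $\Delta_i\le\mathrm M(i,j^*)\le\mathrm M(i,j)\le4\varepsilon_\ell$.

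So iteration $\ell+1$ spends only useful units, and it occurs only if $\alpha^\ell\le64C$. ∎

### B.3 Proof of Theorem 4.1

**Lemma B.2.** *If $x$ is still pending after epoch $s$, then at least one of the following holds:*

1. *$\Gamma_x\le8\varepsilon_s$;*
2. *a ticket of $x$ spent $\alpha^s$ useful units during epoch $s$;*
3. *$K\alpha^s\le C$.*

*Proof.* Assume that 1 and 3 fail. Since $x$ is undecided and has level at least $s$, (4) gives $x\in S$. Also $\Delta_x>8\varepsilon_s$.

**Step 1: choosing a ticket and a dominating arm.** Let $h$ be the least integer in $[s',s]$ with $5\varepsilon_h\le\Delta_x$. Put

$$z=\hat\mu_{x,h}+4\varepsilon_h,\qquad J=\{j\in O^*:\mu_j\ge z\}.$$

We have $\mu_x\le z\le\mu_x+5\varepsilon_h$, so $x^*\in J$. Choose $j\in J$ with the largest first coordinate $\mu_j^1$, and let $\ell$ be its level at the end of the epoch.

**Step 2: the ticket is exhausted.** If $j$ were certified feasible at the end of the epoch and $\ell\ge h$, we would have

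$$\mu_j^-\ge z-2\varepsilon_h>\hat\mu_{x,h}+\varepsilon_h\ge\mu_x^+,$$

and $x$ would be rejected. So either $j$ is undecided, or it is certified feasible and $\ell<h$.

If $\ell>s+k$, then $j$ is undecided, and (4) gives $C\ge\alpha^\ell/4\ge K\alpha^s$. This was excluded, so $s'\le\ell\le s+k$.

Consider batch $\ell$ of the inner loop. That batch and the later ones only affect arms of level at least $\ell$. So $j$ already had level $\ell$, and its final status, at the start of that batch. Since $\mu_j^+\ge\mu_j\ge z$, it was on the list of $(x,h)$. Its account was not filled. The ticket therefore spent all $\alpha^s$ units on $j$ and on arms listed before it. At the start of the batch, each recipient $v$ had level $\ell$ and satisfied

$$\mu_v^+\ge z,\qquad(\mu_v^+)^1\ge(\mu_j^+)^1\ge\mu_j^1.\tag{6}$$

**Step 3: all these units are useful.** There are three cases.

*Case $v\in S$.* If $\Delta_v>2\varepsilon_\ell$, then $\mu_{v^*}\ge\mu_v+\Delta_v>\mu_v^+$. By (6), $v^*\in J$ and $\mu_{v^*}^1>\mu_j^1$, contradicting the choice of $j$. Hence $\Gamma_v\le2\varepsilon_\ell$.

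*Case $v\notin S$, undecided.* Then $\Gamma_v\le2\varepsilon_\ell$ by (4).

*Case $v\notin S$, certified feasible.* Then $v\in O^*$ and $s'\le\ell<h$. Minimality of $h$ gives $\Delta_x<5\varepsilon_{h-1}\le5\varepsilon_\ell$. Moreover $\mu_v+2\varepsilon_\ell\ge z\ge\mu_x$. By (1),

$$\Gamma_v\le\mathrm M(x,v)_++\Delta_x\le7\varepsilon_\ell.$$

Thus 2 holds. ∎

We now bound $\sum_s|A_{s+1}|\alpha^s$ by splitting it according to the three alternatives. The first contributes at most $\frac43\cdot64C$, by a geometric sum for each arm. The second contributes at most $64\alpha C$ by (5), since a unit is spent by only one ticket in one epoch. The third contributes at most $\frac43C$. Hence

$$\sum_{s\ge s_0}|A_s|\alpha^s\le K\alpha^{s_0}+86\alpha^2C.\tag{7}$$

In epoch $s$, step 2 of the screening spends at most $(|A_s|+1)\alpha^s$ units, because $K\le\alpha^k$. Step 3 spends at most $(k+1)(2k+1)|A_s|\alpha^s$. By (5), (7) and Lemma B.1, the final accounts satisfy

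$$\sum_iw_i=O\big(k^2(\alpha^2C+K\alpha^{s_0})\big).$$

Each alternative of Lemma B.2 implies $\alpha^s\le64\alpha C$. So there are $O(\Lambda)$ epochs, each with at most $2k+2$ batches. All levels are $O(\log(2H))$, so the number of samples is $O(\lambda)\sum_iw_i$. ∎

### B.4 Proof of Theorem 4.2

**Step 1 of Algorithm 2.** Suppose $v$ is raised from level $\ell$. It is undecided, so if $v\notin S$, then $\Gamma_v\le2\varepsilon_\ell$. If $v\in S$ and $\Delta_v>2\varepsilon_\ell$, every point of its current ball is at most $\mu_{v^*}\in P$. All its upper constraints would then be verified, a contradiction. Thus $\Gamma_v\le2\varepsilon_\ell$ in both cases. This step spends only useful units and takes $O(\Lambda)$ batches.

**Step 2 of Algorithm 2.** Let $x\in S$ be pending, and write $\varepsilon=\varepsilon_{h_x}$. We claim that

$$\Delta_x\le4\varepsilon.\tag{8}$$

Both $x$ and $x^*$ lie in $V_x$, so their levels are at least $h_x$. If (8) failed, every point of the current ball of $x^*$ would exceed every point of the current ball of $x$. The latter ball meets $P$, so all lower constraints would be verified for $x^*$. Its upper constraints were verified in Step 1. Then $x^*$ would be certified feasible and, by (3), $x$ would be rejected. This proves (8).

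Let $v\in V_x$ have level $h_x$. By (3), $\mathrm M(x,v)\le4\varepsilon$.

- If $v\in O^*$, then (1) and (8) give $\Gamma_v\le8\varepsilon$.
- If $v\in S$, then $\mu_{v^*}\ge\mu_x-4\varepsilon+\Delta_v$, so $\Delta_v\le\Delta_x+4\varepsilon\le8\varepsilon$.
- If $v\in I$, then $v$ is undecided and (4) applies.

So all units that arms of $S$ spend on filling accounts are useful. A promotion costs at most $\alpha$ times the spending that triggers it. By (5), the arms of $S$ account for $O(\alpha^2C)$ units in total.

A pending arm $x\notin S$ has $\alpha^{\ell_x}\le4\Gamma_x^{-2}$. Together, these arms account for $O(\alpha C)$ units per batch, promotions included.

It remains to count batches. By (4) and (8), every pending $x$ has $\alpha^{h_x}\le16C$. By (4) and (5), a promotion requires $\alpha^{\ell_x}\le64\alpha C$. All levels therefore stay in $[s_0,\log_\alpha(64H)+2]$.

The set $V_x$ only shrinks. In each batch, either $x$ is promoted or all the lowest arms of $V_x$ are raised. So $\ell_x+h_x$ increases strictly while $x$ remains pending, and Step 2 takes $O(\Lambda)$ batches. Adding the initialization and Lemma B.1, and multiplying the units by $O(\lambda)$, proves the theorem. ∎

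## Appendix C. Lower Bounds on the Number of Batches

Assume (2), with $\rho_0$ sufficiently large in terms of $d,p,P$, and set $q=\lceil\rho\rceil^2$. Take an algorithm attaining $R$, or $\bar R$ in Section C.5. We force it to stop within that many batches on every instance. We also precede it by a uniformly random relabelling of the arms. Its guarantee is preserved, and arms with equal means become exchangeable.

Let $N_i(r)$ be the number of pulls of arm $i$ in the first $r$ batches. These counts stay constant after stopping. Write $N_Z(r)=\sum_{i\in Z}N_i(r)$ and $N(r)=N_{[K]}(r)$.

### C.1 Change of distribution

**Lemma C.1.** *Suppose two instances differ only on a set $D$ of arms, each mean moving by at most $2\theta$. Let $m=(q\theta)^{-2}$. The two runs can be coupled so that, with probability at least $1-|D|/q$, the following holds. All pull counts agree up to and including the first batch after which an arm of $D$ has more than $m$ pulls. If there is no such batch, the runs and their outputs coincide.*

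*Proof.* Draw each arm's observations in advance. By Pinsker's inequality, the two laws of the first $\lfloor m\rfloor$ observations of an arm of $D$ are within total variation $\theta\sqrt m=1/q$. Couple these observations maximally. Use the same observations for the other arms and the same internal randomness. The conclusion follows because the pulls of a batch depend only on earlier batches. ∎

**Lemma C.2.** *Suppose $n\ge1$ arms other than $i$ share a mean within $2\theta$ of $\mu_i$. Let $Z$ contain these arms and $i$. For $m'\ge m=(q\theta)^{-2}$ and $W>0$,*

$$\mathbb P\big(\exists r:\ N_i(r-1)\le m,\ N_i(r)>m',\ N_Z(r)\le W\big)\le\frac1q+\frac{W}{nm'}.$$

*Proof.* Move $\mu_i$ to the shared mean. By Lemma C.1, this changes the probability by at most $1/q$. In any run, at most $W/m'$ arms of $Z$ exceed $m'$ pulls while $N_Z\le W$. After the move, $i$ is exchangeable with the $n$ other arms, so it is among those arms with probability at most $W/(nm')$. ∎

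### C.2 Proof of Proposition 3.3

Choose $x_0$ and $\gamma\in(0,1]$ such that the ball of radius $2\gamma$ about $x_0$ lies in $P$. Let $e$ be the unit vector whose $p$ objectives all equal $p^{-1/2}$. In the instance $\nu_\theta$, arm 1 has mean $x_0+\theta e$ and all other arms have mean $x_0$. For $0<\theta\le\gamma$, we have $O^*=\{1\}$ and $C(\nu_\theta)=pK/\theta^2$.

Since $H\ge K\sqrt{\rho_0}$, the instance $\nu_\gamma$ and its relabellings have complexity at most $H$. Hence $R,\bar R\ge1$. We may therefore assume that $T=\lfloor\frac1{16}\log_qH\rfloor\ge1$.

For $0\le j\le T$, let $m_j=q^{4j}$ and $\theta_j=q^{-2j-1}$. Then $C(\nu_{\theta_j})\le pH^{3/4}q^2\le H$. Run the algorithm on $\nu_{\theta_T}$. Fix $j<T$, and let $r$ be the first batch with $N_1(r)>m_j$.

- On $\nu_0$, the output is $\{1\}$ with probability at most $1/2$, by symmetry. Coupling with $\nu_0$ shows that $r$ exists with probability at least $1/2-\delta-1/q$.
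- Let $W=\rho pKq^{4j+2}$. Coupling with $\nu_{\theta_j}$ shows that $r$ exists and $N(r)>W$ with probability at most $\delta+1/q$.
- By Lemma C.2, $r$ exists with $N(r)\le W$ and $N_1(r)>m_{j+1}$ with probability at most $1/q+2p\rho/q^2\le2/q$.

So with probability at least $1/2-2\delta-4/q\ge1/4$, some batch ends with $N_1\in(m_j,m_{j+1}]$. These intervals are disjoint. Summing over $j$ gives $R\ge T/4=\Omega(L)$. ∎

### C.3 Pyramids on a facet

From now on $P$ is not aligned. If $\log_qK<1000$, then $\kappa=O(1)$, and both remaining propositions follow from Proposition 3.3. So assume $\log_qK\ge1000$, and put $k=\lfloor\frac1{16}\log_qK\rfloor$.

Take a constraint that violates alignment, with unit outward normal $a$. Let $x_0$ lie in the relative interior of its facet. Choose $\gamma\in(0,1]$ so that all other constraints hold within distance $3\gamma$ of $x_0$.

A *site* is a point $y\in x_0+a^\perp$ with $\|y-x_0\|\le\gamma$. For $0<|\theta|\le\gamma$, the point $y+\theta a$ is at distance $|\theta|$ from $\partial P$, and it is feasible exactly when $\theta<0$.

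The vector $a$ has entries of opposite signs or a non-zero entry outside the objectives. In either case, there is $u\in a^\perp$ with $u_{\min}:=\min_{c\le p}u^c>0$. We scale it so that $\|u\|\le\gamma$.

A **pyramid of cost $B$** at a site $y$ has classes $j=0,\dots,k$. Class $j$ consists of $q^{4(k-j)}$ arms with mean $y+\theta_ja$, where

$$\theta_j^{-2}=Bq^{-4(k-j)}.$$

Set $m_j=(q\theta_j)^{-2}$. The single arm of class $k$ is the *apex*. To *flip* it is to move its mean to $y-\theta_ka$, which makes it feasible. A pyramid has at most $2K^{1/4}$ arms, and the sum of $\eta_i^{-2}$ over them is $(k+1)B$.

**Lemma C.3.** *In any instance containing a pyramid $Z$ with apex $i$, flipped or not, the following statements fail with probability at most $2/q$ and $2k/q$ respectively.*

- **(P1)** *For all $r$: if $N_Z(r)\le B/q^3$, then $N_i(r)\le m_0$.*
- **(P2)** *For all $r\ge1$ and $j<k$: if $N_Z(r)\le qB$ and $N_i(r-1)\le m_j$, then $N_i(r)\le m_{j+1}$.*

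*Proof.* The apex is within $2\theta_j$ of class $j$. For (P1), apply Lemma C.2 to class 0 with $m'=m_0$, using $q^{4k}m_0=B/q^2$. For (P2), apply it to each class $j<k$ with $m'=m_{j+1}$, using $q^{4(k-j)}m_{j+1}=q^2B$. ∎

Both constructions below use costs $B\ge K^{3/2}/\rho$ and a separation $g$ between sites with $u_{\min}K^{-1/20}\le g\le\gamma$. Since $\rho\le K^{1/2000}$, every pyramid then satisfies

$$B\ge\theta_0^{-2}\ge K^{5/4}/\rho\ge16K/g^2.\tag{9}$$

Consequently, each arm of a pyramid lies within $g/4$ of its site. Moreover, all arms with $\Gamma_i\ge g/2$ together contribute at most $B$ to the complexity. The pyramids will contain at most $K$ arms in total. We place the unused arms at $x_0+\gamma a$, where they are infeasible with gap $\gamma\ge g$.

### C.4 Proof of Proposition 3.4

**The instances.** Let $T=\lfloor\frac1{16}\log_qH\rfloor$. By (2), $k,T\le\rho^{1/4}$. For $t=1,\dots,T$, place a pyramid of cost

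$$B_t=q^{-4(T-t)}H/\rho$$

at the site $x_0-(t/T)u$. Take $g=u_{\min}/T$. The conditions for (9) hold, because $B_t\ge H^{3/4}/\rho$. The pyramids use at most $2TK^{1/4}\le K$ arms.

Call this instance $\nu$. Its answer is $O^*=\emptyset$. Let $\nu^t$ be obtained by flipping the apex $i_t$ of pyramid $t$, so that its answer is $\{i_t\}$.

In $\nu^t$, arm $i_t$ dominates every arm of a later pyramid with margin at least $g/2$. Put those arms in $S$, and all other arms except $i_t$ in $I$. Then $\Delta_{i_t}\ge g/2\ge\eta_{i_t}$, and (9) gives

$$C(\nu^t)\le(k+1)\sum_{t'\le t}B_{t'}+B_t\le(2k+3)B_t\le\rho B_t\le H.$$

Likewise $C(\nu)\le H$. The budget on $\nu^t$ is at most $\rho^2B_t\le qB_t$.

**Each pyramid takes $k+1$ batches.** Fix $t$, and let $m_0,\dots,m_k$ be the thresholds of pyramid $t$. Couple the runs on $\nu$ and $\nu^t$ by Lemma C.1, with $m=m_k$. With probability at least $1-2\delta-(2k+3)/q\ge3/4$, the coupling succeeds, both runs meet their guarantees, and (P1) and (P2) hold for pyramid $t$ under $\nu$.

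On this event the outputs differ, so there is a first batch $r$ with $N_{i_t}(r)>m_k$. The counts of the two runs agree through that batch. Hence $N(r)\le qB_t$ under $\nu$ as well.

Applying (P2) backwards $k$ times gives $N_{i_t}(r-k)>m_0$. In particular $r-k\ge1$, and (P1) gives $N(r-k)>B_t/q^3$. Therefore the $k+1$ batches $r-k,\dots,r$ of the run on $\nu$ all end with

$$N\in(B_t/q^3,\ qB_t].$$

These intervals are disjoint for different $t$. Taking expectations under $\nu$ and summing over $t$,

$$R\ge\tfrac34T(k+1)=\Omega(\kappa L).\qquad∎$$

### C.5 Proof of Proposition 3.5

Set

$$B=H/\rho,\qquad h=\lceil5\log_2q\rceil,\qquad T=\lfloor\tfrac1{400}\log_qK\rfloor\ge2,\qquad n=Th.$$

Then $2^h\ge q^5$, $5^n\le K^{1/20}$ and $n,k,T\le\rho^{1/4}$. We make the algorithm stop before any batch that would exceed its budget. Thus $N\le\rho H\le qB$ always.

**Embedding a tree in the facet.** Since $p\ge3$, the projection of $a^\perp$ on the objectives has dimension at least 2. So there is $u_1\in a^\perp$ for which the ratios $u_1^c/u^c$, $c\le p$, are not all equal. After rescaling $u_1$ and adding a multiple of $u$, these ratios have minimum 0 and maximum 1. Put $u_2=u-u_1$, and shrink all three vectors by a common factor so that $\|u_1\|+\|u_2\|\le\gamma$. Both $u_1$ and $u_2$ have non-negative objectives, and each vanishes on an objective where the other equals $u$.

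Consider the complete binary tree of depth $n$. Give the root the interval $[0,1]$. Give the children of each node the second and fourth fifths of its interval. To a node with interval $[f_2,f_1]$, assign the site $x_0+f_1u_1-f_2u_2$. With $g=5^{-n}u_{\min}$, two properties hold.

- A node's site exceeds that of each strict descendant by at least $g$ in every objective. Indeed, the intervals are nested with margin at least $5^{-n}$ at both ends.
- If neither of two nodes descends from the other, each site exceeds the other by at least $g$ in some objective. Indeed, the intervals are at least $5^{-n}$ apart.

Place a pyramid of cost $B$ at every non-root node. This uses at most $2^{n+2}K^{1/4}\le K$ arms, and (9) holds.

**The instances.** For a root-to-leaf path $Y$, define $\nu_Y$ by flipping the apexes of the $n$ siblings of the non-root nodes of $Y$. These apexes form $O^*$, and they determine $Y$.

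Put in $S$ all arms of pyramids strictly below those siblings, and put the remaining infeasible arms in $I$. All Pareto gaps $\Delta_i$ are then at least $g/2$. Only $2n$ pyramids lie outside $S$, so

$$C(\nu_Y)\le\big(2n(k+1)+1\big)B\le H.$$

Draw $Y$ uniformly and run the algorithm on $\nu_Y$. For $t=1,\dots,T$, let $D_t$ be the set of flipped apexes at depth greater than $(t-1)h$. Let $r_t$ be the first batch after which an arm of $D_t$ has more than $m_k$ pulls, with $r_t=\infty$ if there is none. Then $r_1\le\dots\le r_T$.

Let $\nu_{Y,t}$ be the instance in which the flips of $D_t$ are undone. It depends only on the first $(t-1)h$ steps of $Y$. By Lemma C.1, its run can be coupled with the run on $\nu_Y$ through batch $r_t$, with failure probability at most $n/q$.

**The algorithm cannot look far ahead.** Fix $t<T$ and condition on the first $(t-1)h$ steps of $Y$. The run on $\nu_{Y,t}$ is independent of the remaining steps. At any given depth greater than $th$, the pyramid $Z$ whose apex belongs to $D_{t+1}$ is therefore uniform among at least $2^h$ pyramids, independently of that run.

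The expected total number of pulls of $Z$ in that run is at most $qB/2^h\le B/q^4$. By Markov's inequality and (P1), its apex receives more than $m_0$ pulls with probability at most $3/q$. Sum over the depths and use the coupling. Under $\nu_Y$, except with probability $4n/q$,

$$N_i(r_t)\le m_0\qquad\text{for all }i\in D_{t+1}.\tag{10}$$

**The algorithm must reach the last block of levels.** The run on $\nu_{Y,T}$ is independent of the last $h$ steps of $Y$. It therefore outputs the answer of $\nu_Y$ with probability at most $2^{-h}$. By the coupling and the guarantee on $\nu_Y$,

$$\mathbb P(r_T=\infty)\le\delta+2^{-h}+n/q.$$

**Conclusion.** With probability at least $1-\delta-2^{-h}-(4T+2k)n/q>0$, we have $r_T<\infty$, inequality (10) holds for all $t<T$, and (P2) holds for all $n$ flipped apexes.

On this event, (10) and (P2) show that every arm of $D_{t+1}$ has at most $m_k$ pulls after batch $r_t+k$. Hence $r_{t+1}\ge r_t+k+1$ for each $t<T$, and

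$$\bar R\ge(T-1)(k+1)=\Omega(\kappa^2).\qquad∎$$
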